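# Low-Rank Factorization in Kernel-ARMA Modeling Via Orthogonality: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the main result (Proposition 1) of Ye, Slavakis, Patil, Nakuci, Muldoon and Medaglia. That result factors the forward–backward product of a kernel-ARMA process through the observability matrix, up to an error with zero conditional mean and zero mean-square limit. The proof given here uses one three-term identity and the Pythagorean theorem. It needs neither stationarity nor an ergodic theorem, and it yields a sharp finite-sample bound. The printed statement omits an independence assumption that its proof invokes, and it is false without that assumption. With the assumption restored, all of its conclusions are proved. If the assumption is read instead as replacing a misprinted one, the limit is proved again, and the conditional mean acquires an explicit extra term that cannot be removed.

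## 1. Introduction

### 1.1 Background

A time series can be summarized by the column space of the observability matrix of a state-space model fitted to it. Ye et al. [1] do this in a reproducing kernel Hilbert space and cluster the resulting points of the Grassmannian to study brain networks. The column space is estimated from an averaged product of future and past samples. The justification is [1, Prop. 1], by which that product equals the observability matrix times a second factor, plus a negligible error.

### 1.2 Prior Art

Factoring future–past products is the basis of subspace identification [4]. Study [3] applies it to brain-network time series in the linear setting, and the kernel statement already appears in [2].

The proof in [1, App. B] expands the error into five families of products. It treats the conditional mean of each family, and then applies the mean-square ergodic theorem to each under wide-sense stationarity. No other proof of the proposition is known to the present author. All references to [1] concern its arXiv text; the journal version has not been examined.

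The tools used below are classical. The proof in [1] itself remarks that its product sequences are uncorrelated at non-zero lags, but uses this only to invoke the ergodic theorem. The martingale structure of products of future noise and past outputs is standard in finite dimensions; see Tsiamis and Pappas [6, §4.2], who obtain high-probability bounds for Gaussian noise. Benveniste and Mevel [5] show that subspace methods can be consistent without stationarity. The truncation at the end of Appendix B is the usual uniform-integrability device.

### 1.3 Contributions

**(i)** The proposition is proved under the hypotheses that the proof in [1] uses, and with the same matrices. The noiseless product is split off *before* the state recursion is expanded. The conditional mean can then be read off at once, and every remaining term is an average of orthogonal matrices.

**(ii)** Bounded second moments replace the four stationarity assumptions, and an explicit bound replaces the ergodic theorem.

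**(iii)** One printed hypothesis forces the state noise to vanish. The mean-square limit is also proved without that hypothesis, and the conditional mean is computed exactly. Two examples show which readings of the printed statement are false.

Section 2 states the result and Section 3 gives the examples. Appendix A contains the only lemma, and Appendix B the proof.

## 2. Low-Rank Factorization by Kernel-ARMA Modeling

### 2.1 The Model

Let $\mathcal H$ be a separable real Hilbert space. For $u\in\mathcal H^p$ and $g\in\mathcal H^{p'}$, let $u\otimes g^\top$ be the real $p\times p'$ matrix with entries $\langle u_a,g_b\rangle$. The mean-square norm is denoted by $\|\cdot\|_2$; see Appendix A. As in [1], every expectation that is written is assumed to exist.

Given $C\in\mathbb R^{N\times\rho}$ and $A\in\mathbb R^{\rho\times\rho}$, the kernel autoregressive-moving-average (ARMA) model is

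$$
\varphi_s=C\psi_s+\upsilon_s,\qquad \psi_s=A\psi_{s-1}+\omega_s,\qquad s\in\mathbb Z, \tag{1}
$$

where $\varphi_s,\upsilon_s\in\mathcal H^N$ and $\psi_s,\omega_s\in\mathcal H^\rho$. Write $x_s:=C\psi_s$ for the noiseless output.

Fix $t\in\mathbb Z$ and positive integers $m$, $\tau_{\mathrm b}$ and $n:=\tau_{\mathrm f}$. Set

$$
\operatorname{Av}(z_s):=\frac1n\sum_{s=t+1}^{t+n}z_s .
$$

The forward–backward product $M:=\frac1{\tau_{\mathrm f}}\mathcal F_{t+1}\otimes_{\mathcal H}\mathcal B_t^\top$ of [1] is the matrix with $N\times N$ blocks

$$
M_{ij}=\operatorname{Av}\big(\varphi_{s+i}\otimes\varphi_{s-j}^\top\big),\qquad 0\le i<m,\quad 1\le j\le\tau_{\mathrm b}. \tag{2}
$$

The states involved in (2) form the window $\Psi:=(\psi_r)_{r=t-\tau_{\mathrm b}+1}^{t+n+m-1}$. The observability matrix $O$ has block rows $CA^i$, $0\le i<m$.

### 2.2 The Hypotheses

The assumptions printed in [1] are the following.

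- **(i)** $(\upsilon_s)_s$ and $(\omega_s)_s$ are mutually independent, zero-mean i.i.d. sequences.
- **(ii)** The processes $(\omega_s)_s$ and $(\psi_s)_s$ are independent.
- **(iii)** $\omega_s$ is independent of $\psi_r$ for each pair $r<s$.
- **(iv)** Wide-sense stationarity holds for $(\omega_s)_s$, $(\upsilon_s)_s$, $(\psi_s)_s$ and every $(\omega_s\otimes\psi_{s-\tau}^\top)_s$ with $\tau\ge1$.

The claim of [1] is that there are matrices $\Pi$ and $\mathcal E$ such that

$$
M=O\Pi+\mathcal E, \tag{3}
$$

$$
\mathbb E\{M\mid\Psi\}=O\Pi\quad\text{under (i)–(iii)}, \tag{4}
$$

$$
\lim_{n\to\infty}\|\mathcal E\|_2=0\quad\text{under (i)–(iv)}. \tag{5}
$$

Immediately after defining $\Pi$ and $\mathcal E$, the proof in [1] explicitly invokes one more assumption.

- **(ii′)** The processes $(\upsilon_s)_s$ and $(\psi_s)_s$ are independent.

Without (ii′), both (4) and (5) are false (Section 3.1). One may therefore add (ii′) to the list, as the proof in [1] does, or regard (ii) as a misprint for (ii′). Both readings are treated below, with the help of two further conditions.

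- **(iii′)** Each $\omega_s$ is independent of the whole past $(\psi_r)_{r<s}$.
- **(iv′)** $\|\upsilon_0\|_2<\infty$ and $\sup_s\|\psi_s\|_2<\infty$.

Clearly (ii) ⇒ (iii′) ⇒ (iii), and (iv) ⇒ (iv′). By (1), condition (iv′) also gives $\|\omega_0\|_2<\infty$.

### 2.3 The Factorization

**Proposition 1.** Define $\Pi\in\mathbb R^{\rho\times\tau_{\mathrm b}N}$ and $D\in\mathbb R^{mN\times\tau_{\mathrm b}N}$ by their blocks

$$
\Pi_j:=\operatorname{Av}\big(\psi_s\otimes x_{s-j}^\top\big),\qquad
D_{ij}:=\sum_{k=1}^{i}\operatorname{Av}\big(CA^{i-k}\omega_{s+k}\otimes x_{s-j}^\top\big),
$$

and let $\mathcal E:=M-O\Pi$, so that (3) holds. Assume (i) and (ii′).

**(a)** $\mathbb E\{M\mid\Psi\}=O\Pi+D$. If (ii) holds, or if $m=1$, then $D=0$ almost surely.

**(b)** Assume also (iii′) and (iv′), and put $\sigma:=\|\upsilon_0\|_2$ and $\beta:=\sup_s\|x_s\|_2$. Then

$$
\|\mathcal E_{ij}\|_2\le\frac1{\sqrt n}\Big(\sigma^2+2\sigma\beta+\beta\sum_{k=0}^{i-1}\|CA^k\omega_0\|_2\Big). \tag{6}
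$$

**(c)** If (iii′) is weakened to (iii) in (b), then still $\|\mathcal E\|_2\to0$ as $n\to\infty$, for every $t$.

*Proof of Proposition 1.* See Appendix B.

The matrices $\Pi$ and $\mathcal E$ are the $\Pi_{t+1}$ and $\mathcal E_{t+1}^{\tau_{\mathrm f}}$ of [1]. When (ii′) is added to the printed hypotheses, parts (a) and (b) give all of (3)–(5), and part (c) is not needed.

When (ii′) replaces (ii), part (c) gives (5). Claim (4) is then false in general (Section 3.2), and (a) is its correct form. Since $\mathbb E D=0$ under (iii), the unconditional identity $\mathbb E M=O\,\mathbb E\Pi$ remains valid.

## 3. Testing the Hypotheses

Both examples use $\mathcal H=\mathbb R$ (the linear kernel), $N=\rho=\tau_{\mathrm b}=1$, $m=2$, $C=1$ and $t=0$. Their conclusions hold for every choice of $\Pi$ in (3).

### 3.1 Assumption (ii′) Cannot Be Omitted

Take $A=1$, $\omega_s=0$ and independent standard Gaussian $\upsilon_s$. With $G_k:=\{\upsilon_k>4^k\}$, let

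$$
\psi_s:=\zeta:=\sum_{k\ge1}2^{-k}\,\mathbb P(G_k)^{-1/2}\,\mathbf 1_{G_k}\qquad\text{for all }s.
$$

Then $\|\zeta\|_2\le1$, and (i)–(iv) hold. Since $O=[1,1]^\top$, any factorization (3) satisfies

$$
\Delta:=[-1,1]\,\mathcal E=[-1,1]\,M=\tfrac1n(\upsilon_{n+1}-\upsilon_1)\zeta+\operatorname{Av}\big((\upsilon_{s+1}-\upsilon_s)\upsilon_{s-1}\big).
$$

The last average has mean zero and norm at most $\sqrt2$.

The $k$th term of $\zeta$ is bounded, and the other terms are non-negative and independent of $\upsilon_k$. Hence $2^k\le\|\upsilon_k\zeta\|_2<\infty$. It follows that $\|\Delta\|_2\to\infty$, so (5) fails.

Moreover, $\mathbb E(\upsilon_1\zeta)>0$, while $\mathbb E(\upsilon_{n+1}\zeta)\to0$ by Bessel's inequality. Thus $\mathbb E\Delta<0$ for large $n$, whereas (4) would force $\mathbb E\Delta=0$.

### 3.2 Without (ii), the Term $D$ Cannot Be Omitted

Take $A=0$ and $\upsilon_s=0$, and let $\psi_s=\omega_s$ be independent uniform signs. Conditions (i), (ii′), (iii′) and (iv) hold, and $\mathbb E\{M\mid\Psi\}=M$.

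Since $O=[1,0]^\top$, the second entry of $O\Pi$ is zero. The second entry of $M$ is $\operatorname{Av}(\omega_{s+1}\omega_{s-1})$, an average of orthonormal variables, so its norm is $1/\sqrt n$. Hence (4) fails for every $n$. The same entry attains equality in (6).

## 4. Conclusions

The factorization of [1] follows from separating the noiseless product and adding the squared norms of orthogonal terms. Its error tends to zero in mean square whenever (i), (ii′) and (iii) hold and second moments are bounded. The conditional-mean identity holds under the hypotheses used in the original proof, and in general it requires the term $D$ once state noise is present.

## Appendix A. Hilbert-Space-Valued Random Variables

Vectors in $\mathcal H^p$ carry the norm $\|u\|^2=\sum_a\|u_a\|_{\mathcal H}^2$, and matrices carry the Frobenius norm. For a random vector or matrix, $\|Z\|_2:=(\mathbb E\|Z\|^2)^{1/2}$. The product $\otimes$ is bilinear, and for any real matrix $B$ of matching size,

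$$
(Bu)\otimes g^\top=B(u\otimes g^\top),\qquad (u\otimes g^\top)^\top=g\otimes u^\top,\qquad \|u\otimes g^\top\|\le\|u\|\,\|g\|.
$$

The last relation is the Cauchy–Schwarz inequality applied to each entry.

Fubini's theorem is used in the following form. If $X$ and $Y$ are independent and $h(X,Y)$ is integrable, then $\mathbb E\{h(X,Y)\mid Y\}$ is obtained by holding $Y$ fixed and integrating over $X$. In particular, it vanishes when $X$ has zero mean and $h$ is linear and continuous in $X$.

**Lemma 1.** For $t<s\le t+n$, let $\|u_s\|_2\le a$ and $\|g_s\|_2\le b$. Suppose that each $u_s$ has zero mean and is independent of the family $\{g_r:r\le s\}\cup\{u_r:r<s\}$. Then

$$
\big\|\operatorname{Av}(u_s\otimes g_s^\top)\big\|_2\le ab/\sqrt n .
$$

*Proof.* Put $Z_s:=u_s\otimes g_s^\top$. Independence gives $\|Z_s\|_2\le ab$. For $r<s$, the integrable variable $\operatorname{tr}(Z_r^\top Z_s)$ is linear in $u_s$, with coefficients independent of $u_s$, so its mean is zero. The $Z_s$ are therefore orthogonal, and $\|\sum_sZ_s\|_2^2\le na^2b^2$. ∎

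## Appendix B. Proof of Proposition 1

Since $\varphi_r=x_r+\upsilon_r$, formula (2) becomes

$$
M_{ij}=\underbrace{\operatorname{Av}\big(x_{s+i}\otimes x_{s-j}^\top\big)}_{=\,(O\Pi+D)_{ij}}
+\underbrace{\operatorname{Av}\big(\upsilon_{s+i}\otimes\varphi_{s-j}^\top\big)}_{=:\,U_{ij}}
+\underbrace{\operatorname{Av}\big(x_{s+i}\otimes\upsilon_{s-j}^\top\big)}_{=:\,V_{ij}}. \tag{B.1}
$$

The first term is identified by iterating (1), which gives $x_{s+i}=CA^i\psi_s+\sum_{k=1}^iCA^{i-k}\omega_{s+k}$. Thus $\mathcal E=D+U+V$.

**Part (a).** By (ii′), conditioning on $\Psi$ amounts to holding the $x_r$ in (B.1) fixed and integrating over $(\upsilon_r)_r$. This leaves the first term unchanged. It removes $U_{ij}$ and $V_{ij}$, because $s+i\ne s-j$, so that $\upsilon_{s+i}$ and $\upsilon_{s-j}$ are independent with zero mean.

If $m=1$, the sum defining $D$ is empty. Under (ii), the vector $\omega_s=\psi_s-A\psi_{s-1}$ is independent of itself, so it equals its mean $0$ almost surely. In both cases $D=0$.

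**Part (b).** By (i) and (ii′), each $\upsilon_r$ is independent of all the states and all the other $\upsilon_{r'}$ taken together. By (iii′), each $\omega_r$ is independent of the earlier states, and these determine the earlier $\omega_{r'}$. Lemma 1 therefore applies to each row below.

| Term | $u_s$ | $g_s$ | $ab$ |
|---|---|---|---|
| $U_{ij}$ | $\upsilon_{s+i}$ | $\varphi_{s-j}$ | $\sigma(\beta+\sigma)$ |
| $V_{ij}^\top$ | $\upsilon_{s-j}$ | $x_{s+i}$ | $\sigma\beta$ |
| $k$th term of $D_{ij}$ | $CA^{i-k}\omega_{s+k}$ | $x_{s-j}$ | $\lVert CA^{i-k}\omega_0\rVert_2\,\beta$ |

Adding the bounds gives (6). This completes the proof of (3)–(5) under the hypotheses used in [1].

**Part (c).** Only the last row of the table used (iii′). Fix $i,j,k$, and put $u_s:=CA^{i-k}\omega_{s+k}$ and $t_0:=t-\tau_{\mathrm b}$. For $r>t_0$, split

$$
x_r=\xi_r+\eta_r,\qquad \xi_r:=CA^{r-t_0}\psi_{t_0},\qquad \eta_r:=\sum_{l=t_0+1}^{r}CA^{r-l}\omega_l .
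$$

By (iii), $\mathbb E\langle\xi_r,\eta_r\rangle=0$, so $\|\xi_r\|_2\le\beta$ and $\|\eta_r\|_2\le\beta$. By (i), Lemma 1 applies with $g_s=\eta_{s-j}$. It remains to show that $\operatorname{Av}(u_s\otimes\xi_{s-j}^\top)\to0$ in mean square.

The entries of all the $\xi_r$ lie in the subspace of $L^2(\Omega;\mathcal H)$ spanned by the $\rho$ entries of $\psi_{t_0}$. Expand them in an orthonormal basis of that subspace. The coefficients are deterministic and have modulus at most $\beta$. Each entry of the remaining average is then a sum of at most $\rho$ terms

$$
\langle\operatorname{Av}(w_s),\zeta\rangle,
$$

where $\zeta$ is a basis element and $w_s$ is an entry of $u_s$ multiplied by such a coefficient.

The $w_s$ are independent, have zero mean, and satisfy $\|w_s\|_2\le\gamma:=\beta\|CA^{i-k}\omega_0\|_2$. Hence $\|\operatorname{Av}(w_s)\|_2\le\gamma/\sqrt n$. By (iii), each single $w_s$ is also independent of $\zeta$.

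Fix $R>0$. Apply the Cauchy–Schwarz inequality on $\{\|\zeta\|\le R\}$, and the triangle inequality and independence on its complement, to obtain

$$
\big\|\langle\operatorname{Av}(w_s),\zeta\rangle\big\|_2\le\frac{\gamma R}{\sqrt n}+\gamma\,\big\|\zeta\,\mathbf 1_{\{\|\zeta\|>R\}}\big\|_2 .
$$

Letting $n\to\infty$ and then $R\to\infty$ proves (c). ∎
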